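# A Short Proof that Strategic (Timed) CTL Is More Expressive than (Timed) ATL

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Arias, Jamroga, Penczek, Petrucci and Sidoruk that Strategic (Timed) CTL has strictly greater expressive and distinguishing power than (Timed) ATL. The proof compares two versions of a single vote between two agents, each with three states. One argument covers perfect and imperfect information, perfect and imperfect recall, and untimed, discrete-time and continuous-time synchronous models. It relies on no earlier result. A two-step version of the vote covers asynchronous models, under the usual notion of outcome without fairness. We also give a direct one-agent reduction for the $\Delta_2^P$-completeness of model checking SCTL with memoryless strategies, where the input is a formula and an explicit untimed synchronous model.

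**Keywords:** strategy logics; timed logics; expressive power; model checking

## 1 Introduction

Alternating-time temporal logic ATL [2] and its timed version TATL [14] describe what a coalition can guarantee on all the paths that its strategy allows. The logics SCTL and STCTL of Arias et al. [4] can also say that a strategy leaves certain paths possible. The main theorem of [4, Sec. 5] states that this strictly increases expressive and distinguishing power, for each of four strategy types and three model types.

The proof in [4] uses models in which an agent may postpone its decision in a loop, so that memory and time have to be dealt with. It appeals to the invariance of ATL under alternating bisimulation [3] and to the equivalence of memoryless and perfect recall strategies for ATL [2]. It then passes from ATL to TATL, and treats discrete time separately through tree unfoldings [1].

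In this paper we remove all of these steps by using models in which only the first move matters. A chair and a member vote once, and the chair's vote prevails. In the second model the chair may also abstain, which leaves the result to the member. TATL cannot detect this option, because whatever abstaining guarantees is also guaranteed by voting in favour. SCTL detects it, because only abstaining leaves both results open.

We add two complements. The first is a short proof of the lower bound in [4, Th. 4.2], which is the longest argument of that paper. The second is the separation for asynchronous systems, for which [4] gives no separate proof. The remaining complexity results of [4] are not revisited.

**Related Work.** The ingredients of our proof are known. The separating formula is taken from [4], and formulas of this shape go back to the comparison of Game Logic with ATL\* [2]. A related gap between module checking and ATL\* is shown in [11]. Van Benthem, Bezhanishvili and Enqvist [5] distinguish the sets that a player can force from the exact outcome sets of its strategies. The closest construction is due to Chen, Ju and Ågotnes [7, 8, Ex. 1], who illustrate this distinction for one-step powers with an agent that can open, close or delegate. Our vote is that game form, played once. Extra moves that ATL\* cannot detect are also used in [6], and one-shot games with absorbing states in [16]. Our contribution is to show that this game, analysed directly on timed traces, settles all twelve cases at once.

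For model checking, [4] starts from the $\Delta_2^P$-hardness of $\mathrm{ATL_{ir}}$ [10], clones states, introduces knowledge operators, and then eliminates them with auxiliary agents. We start from Krentel's problem [13] instead. Encoding assignments as paths, with one nested quantifier per oracle query, is an idea of Laroussinie, Markey and Schnoebelen [15].

**Outline.** Secs. 2 and 3 fix the logics and their semantics. Sec. 4 proves the main theorem. Sec. 5 deals with model checking and Sec. 6 with asynchronous systems. Sec. 7 concludes.

## 2 Reasoning about Strategies and Time

The framework is that of [4]. We recall the parts that the proofs use.

### 2.1 Syntax

STCTL formulas $\varphi$ are generated by

$$
\begin{aligned}
\varphi &::= \mathsf p \mid \neg\varphi \mid \varphi\wedge\varphi \mid \langle\!\langle A\rangle\!\rangle\gamma,\\
\gamma &::= \varphi \mid \neg\gamma \mid \gamma\wedge\gamma \mid \forall \mathtt X\gamma \mid \forall\gamma\,\mathtt U_I\gamma \mid \exists\gamma\,\mathtt U_I\gamma \mid \forall\gamma\,\mathtt R_I\gamma \mid \exists\gamma\,\mathtt R_I\gamma .
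\end{aligned}
$$

Here $\mathsf p$ is a proposition, $A$ is a set of agents, and $I$ is an interval with endpoints in $\mathbb N\cup\{\infty\}$. We omit $I$ when it is $[0,\infty)$, and write $\mathtt F\gamma$ for $\top\,\mathtt U\,\gamma$ and $\mathtt G\gamma$ for $\bot\,\mathtt R\,\gamma$. The fragment TATL is generated by

$$
\varphi ::= \mathsf p \mid \neg\varphi \mid \varphi\wedge\varphi \mid \langle\!\langle A\rangle\!\rangle\forall\psi,
\qquad
\psi ::= \mathtt X\varphi \mid \varphi\,\mathtt U_I\varphi \mid \varphi\,\mathtt R_I\varphi .
$$

Allowing only $I=[0,\infty)$ turns STCTL into SCTL and TATL into ATL.

### 2.2 Synchronous MAS

In a *multi-agent system* (MAS), each agent has finitely many local states, one of them initial. Each local state has a set of true propositions and a non-empty finite set of available actions. At every step all agents choose an action, and each agent's next local state is a function of its current one and the joint action. The states of the *model* are the tuples of local states.

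There are three *model types*. Untimed models (U) are as just described. In discrete-time models (D), transitions have positive integer durations. In continuous-time models (C), agents may have clocks, with guards, resets and invariants.

All our examples are presented as untimed systems. As in [4], we regard them as being of type D by giving every transition duration 1, and of type C by taking the sets of clocks to be empty. Clock valuations can therefore be left out below.

## 3 Semantics of Logics

### 3.1 Strategies

A *strategy* selects an available action for an agent. Its *type* is ir, Ir, iR or IR, according to whether the selection depends on the current local state, the current global state, the history of local states, or the history of global states. An ir-strategy can be viewed as a strategy of each of the four types. A joint strategy $\sigma_A$ consists of one strategy per member of $A$.

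**Definition 3.1 (Trace, outcome).** The *trace* of an infinite execution is the sequence $(s_0,t_0)(s_1,t_1)\dots$ of its states, each paired with the time elapsed since the start. The *outcome* $\mathit{out}(s,\sigma_A)$ is the set of traces of the executions from $s$ in which the members of $A$ follow $\sigma_A$.

In our examples, $t_k=0$ for type U and $t_k=k$ for type D. For type C, actions alternate with delays, which leave the state unchanged and which strategies neither observe nor restrict. In [4], delays are dropped when there are no clocks. Our proofs are the same whether they are dropped or kept.

### 3.2 Semantics of TATL and STCTL

Fix a strategy type. Propositions and Boolean connectives have their usual meaning. Moreover:

- $M,s\models\langle\!\langle A\rangle\!\rangle\gamma$ iff $M,s,\sigma_A\models\gamma$ for some $\sigma_A$ of that type;
- $M,s,\sigma_A\models\varphi$ iff $M,s\models\varphi$;
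- $M,s,\sigma_A\models\forall\psi$ (resp. $\exists\psi$) iff every (resp. some) trace in $\mathit{out}(s,\sigma_A)$ satisfies $\psi$.

In the last clause, a trace satisfies:

- $\mathtt X\gamma$ iff $M,s_1,\sigma_A\models\gamma$;
- $\gamma\,\mathtt U_I\gamma'$ iff there is $k$ with $t_k\in I$ such that $M,s_k,\sigma_A\models\gamma'$, and $M,s_j,\sigma_A\models\gamma$ for all $j<k$;
- $\gamma\,\mathtt R_I\gamma'$ iff it does not satisfy $(\neg\gamma)\,\mathtt U_I(\neg\gamma')$.

A formula holds in a model if it holds at the initial state.

## 4 Expressivity Results

We first recall how logics are compared, and then prove the two halves of the theorem.

**Definition 4.1 (Expressive and distinguishing power).** Let $L_1,L_2$ be logics over the same class of models. We write $L_1\preceq_e L_2$ if each formula of $L_1$ holds in exactly the same models as some formula of $L_2$. We write $L_1\preceq_d L_2$ if any two models that disagree on a formula of $L_1$ also disagree on a formula of $L_2$.

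By definition, $L_1\preceq_e L_2$ implies $L_1\preceq_d L_2$.

**Proposition 4.2.** *For every strategy type and model type, $\mathrm{TATL}\preceq_e\mathrm{STCTL}$ and $\mathrm{ATL}\preceq_e\mathrm{SCTL}$.*

*Proof.* Both are inclusions of languages. ∎

**Proposition 4.3.** *For every strategy type and model type, there are two synchronous two-agent models that agree on all TATL formulas and disagree on the SCTL formula*

$$\chi=\langle\!\langle 1\rangle\!\rangle(\exists\mathtt F\,\mathsf p\wedge\exists\mathtt G\,\neg\mathsf p).$$

*Proof.* **Models.** Agent 1, the chair, has local states $q_0$ (initial), $q_+$ and $q_-$, and $\mathsf p$ holds only at $q_+$. Agent 2, the member, has a single local state, so $q_0,q_+,q_-$ are also the global states. In $M$, both agents have the actions $+$ and $-$. In $M'$, the chair has the further action *abstain*. An agent's actions are available at all states. The states $q_+$ and $q_-$ loop under every joint action, and the successor of $q_0$ is as follows.

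| chair's action | member plays $+$ | member plays $-$ |
|---|:-:|:-:|
| $+$ | $q_+$ | $q_+$ |
| $-$ | $q_-$ | $q_-$ |
| *abstain* ($M'$ only) | $q_+$ | $q_-$ |

**Outcomes.** The two models have the same traces. Let $R_+$ and $R_-$ be the sets of traces from $q_0$ that enter $q_+$ and $q_-$, respectively. The outcome of a strategy at $q_0$ depends only on its first actions, and any first actions can be played by a constant strategy. Hence, for every strategy type, the possible outcomes at $q_0$ are exactly these:

| coalition | outcomes in $M$ | outcomes in $M'$ |
|---|---|---|
| $\emptyset$ or $\{2\}$ | $R_+\cup R_-$ | $R_+\cup R_-$ |
| $\{1,2\}$ | $R_+$, $R_-$ | $R_+$, $R_-$ |
| $\{1\}$ | $R_+$, $R_-$ | $R_+$, $R_-$, $R_+\cup R_-$ |

The formula $\chi$ says that some outcome of $\{1\}$ meets both $R_+$ and $R_-$. So it holds in $M'$ and fails in $M$.

**Agreement on TATL.** We show by induction on TATL formulas that $M$ and $M'$ agree at each state. Propositions and Boolean connectives are immediate. For $\langle\!\langle A\rangle\!\rangle\forall\psi$, the induction hypothesis shows that the set $W$ of traces satisfying $\psi$ is the same in both models. The formula holds at a state iff some outcome of $A$ at that state is contained in $W$.

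At $q_+$ and at $q_-$, the only outcome in either model is the set of all traces from that state. At $q_0$, the only difference is the extra outcome $R_+\cup R_-$ of $\{1\}$ in $M'$. If it is contained in $W$, then so is $R_+$, which is an outcome of $\{1\}$ in $M$. ∎

Since $\mathrm{ATL}\subseteq\mathrm{TATL}$ and $\chi\in\mathrm{SCTL}\subseteq\mathrm{STCTL}$, the two propositions give the main theorem.

**Theorem 4.4.** *Over synchronous MAS, for every strategy type (ir, Ir, iR, IR) and every model type (U, D, C), STCTL has strictly greater expressive and distinguishing power than TATL. The same holds for SCTL compared with ATL.*

**Remark 4.5.** Working with traces also avoids a delicate point: alternating bisimulation does not in general preserve TATL under memoryless strategies. Let a single agent either wait in a $\neg\mathsf p$-state or move to an absorbing $\mathsf p$-state, with unit durations. Under memoryless strategies, $\langle\!\langle 1\rangle\!\rangle\forall(\neg\mathsf p\;\mathtt U_{[2,2]}\,\mathsf p)$ is false, but it becomes true when the waiting loop is unrolled once.

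## 5 Model Checking Results

We now reprove Theorems 4.1 and 4.2 of [4] together. The input consists of a formula and an untimed synchronous model whose states and transitions are listed explicitly.

We use two classical facts. First, CTL model checking takes polynomial time [9]. Second, the following problem is $\Delta_2^P$-complete [13]: given a Boolean formula $\theta(x_1,\dots,x_n)$, decide whether $\theta$ is satisfiable and its lexicographically greatest satisfying assignment $m=m_1\dots m_n$ has $m_n=1$.

**Theorem 5.1.** *With the input as above, model checking $\mathrm{SCTL_{ir}}$ and model checking $\mathrm{SCTL_{Ir}}$ are $\Delta_2^P$-complete. Hardness holds already for one agent.*

*Proof.* **Upper bound.** This part is as in [4]. Evaluate the subformulas $\langle\!\langle A\rangle\!\rangle\gamma$ from the inside out, replacing each by a fresh proposition. One NP query per state and subformula suffices: guess a memoryless strategy, delete the transitions that violate it, and check the CTL formula $\gamma$.

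**Lower bound.** Given $\theta$, take a single agent, so that ir and Ir coincide. Its states are $c_0,\dots,c_n$ and $d_1,\dots,d_n$, with $c_n$ initial. At $c_i$ with $i\ge1$, action 1 leads to $d_i$ and action 0 leads to $c_{i-1}$. The only move from $d_i$ is to $c_{i-1}$, and the only move from $c_0$ is to $c_n$. Label $d_i$ with $\mathsf x_i$ and $\mathsf{one}$, and label $c_0$ with $\mathsf{end}$.

A memoryless strategy is an assignment $v\in\{0,1\}^n$. From any $c_i$ it produces one trace, which goes round the cycle and visits $d_j$ iff $v_j=1$. Let $\hat\theta$ be $\theta$ with each $x_j$ replaced by $\forall\mathtt F\,\mathsf x_j$. Put $\varphi_0=\bot$ and

$$
\varphi_k=\langle\!\langle 1\rangle\!\rangle\Big(\hat\theta\;\wedge\;\forall\mathtt X\,\mathsf{one}\;\wedge\;\forall\mathtt X\,\forall\big((\varphi_{k-1}\to\forall\mathtt X\,\mathsf{one})\;\mathtt U\;\mathsf{end}\big)\Big).
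$$

As $\varphi_{k-1}$ occurs only once in $\varphi_k$, the formula $\varphi_n$ can be built in polynomial time. Every $\varphi_k$ is false at every $d_j$, because the successor of $d_j$ is not labelled $\mathsf{one}$.

If $\theta$ is unsatisfiable, then $\varphi_n$ fails at $c_n$, as required. Otherwise,

$$
m_i=1\iff\text{some } v\models\theta \text{ has } v_i=1 \text{ and } v_j\ge m_j \text{ for all } j<i. \tag{1}
$$

Indeed, if $m_i=1$ we can take $v=m$. If $m_i=0$, such a $v$ would be lexicographically greater than $m$.

We show by induction on $k\le n$ that, for $1\le i\le k$, the formula $\varphi_k$ holds at $c_i$ iff $m_i=1$. There is nothing to prove for $k=0$. For $k\ge1$, consider a strategy $v$ at $c_i$. The first two conjuncts say that $v\models\theta$ and $v_i=1$. The third then requires $\varphi_{k-1}\to\forall\mathtt X\,\mathsf{one}$ at some states $d_j$, where it is trivially true, and at $c_{i-1},\dots,c_1$. By the induction hypothesis, at such a $c_j$ it says that $m_j=1$ implies $v_j=1$. So $\varphi_k$ holds at $c_i$ iff the right-hand side of (1) holds, which completes the induction.

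In particular, $\varphi_n$ holds at $c_n$ iff $m_n=1$. ∎

## 6 The Asynchronous Case

### 6.1 Asynchronous MAS

In an asynchronous MAS, one action is executed at a time. Its *owners* are the agents that have it in their alphabets. It is enabled when it is available to all its owners, and it changes only their local states.

We use the usual notion of outcome [12], without fairness conditions. An infinite execution follows $\sigma_A$ if each executed action is the one selected by each of its owners in $A$. An outcome can thus be empty when members of $A$ block each other. Everything else is as in Secs. 2 and 3.

### 6.2 Expressivity in Asynchronous MAS

The two agents can no longer vote simultaneously, so we let the member vote first.

**Theorem 6.1.** *With this notion of outcome, Theorem 4.4 also holds over asynchronous MAS.*

*Proof.* Proposition 4.2 is unchanged, so we need only the analogue of Proposition 4.3.

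**Models.** In $N'$, the chair has one local state, with loops $a_+$, $a_-$ and *abstain*. These three actions are shared with the member. The member has local states $q_0$ (initial), $w_+,w_-,q_+,q_-$, and $\mathsf p$ holds only at $q_+$. Its transitions are, for $x,y\in\{+,-\}$,

$$
q_0\xrightarrow{\,b_y\,}w_y,\qquad
w_y\xrightarrow{\,a_x\,}q_x,\qquad
w_y\xrightarrow{\,\mathit{abstain}\,}q_y,\qquad
q_x\xrightarrow{\,\mathit{idle}\,}q_x,
$$

where $b_+$, $b_-$ and *idle* belong to the member alone. The model $N$ is obtained by deleting $w_-$ and $b_-$.

**Outcomes.** Give $w_+$ and $w_-$ the common name $w$, and write traces using this name. States with the same name, in either model, then have the same traces. For a starting state named $q_0$ or $w$, let $R_+$ and $R_-$ be the sets of traces from it that enter $q_+$ and $q_-$. The possible outcomes there are as follows.

- The empty coalition has $R_+\cup R_-$.
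- The member owns every action, so its strategy fixes the sequence of states. It has $R_+$ and $R_-$.
- The two agents together have $R_+$ and $R_-$ when they select the same shared action, and $\emptyset$ when they do not.
- From a state named $w$, and from $q_0$ in $N$, the chair acts once, after a uniquely determined history of states. It has $R_+$ and $R_-$.
- From $q_0$ in $N'$, the chair's outcome is the union of two such sets, one for each vote of the member. It has $R_+$, $R_-$ and, by always abstaining, $R_+\cup R_-$.

Each listed outcome is attained by an ir-strategy, so the list is exact for all four strategy types. At $q_+$ and $q_-$, the only outcome is the set of all traces from that state.

**Conclusion.** By the last two items, $\chi$ holds in $N'$ and fails in $N$. States with the same name have the same propositions and outcomes, except for the chair's extra outcome $R_+\cup R_-$ at $q_0$ in $N'$. That outcome contains the outcome $R_+$ available in $N$. The induction in Proposition 4.3 therefore shows that states with the same name satisfy the same TATL formulas. ∎

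## 7 Conclusions and Future Work

A TATL modality asks whether some outcome lies inside a given set of traces, so it is unaffected by a new outcome that contains an old one. SCTL can detect such an outcome. In a game with a single decision, this observation proves the expressivity theorem of [4], and information, recall and time play no part in it. A natural next step is to check which of these arguments carry over to strategies that control delays, and to asynchronous semantics with fairness.

## References

[1] T. Ågotnes, V. Goranko, W. Jamroga. Alternating-time temporal logics with irrevocable strategies. *TARK 2007*, 15–24.

[2] R. Alur, T. A. Henzinger, O. Kupferman. Alternating-time temporal logic. *J. ACM* 49(5):672–713, 2002.

[3] R. Alur, T. A. Henzinger, O. Kupferman, M. Y. Vardi. Alternating refinement relations. *CONCUR 1998*.

[4] J. Arias, W. Jamroga, W. Penczek, L. Petrucci, T. Sidoruk. Strategic (Timed) Computation Tree Logic. arXiv:2302.13405, 2023.

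[5] J. van Benthem, N. Bezhanishvili, S. Enqvist. A new game equivalence and its modal logic. *TARK 2017*, EPTCS 251, 57–74.

[6] T. Brihaye, A. Da Costa, F. Laroussinie, N. Markey. ATL with strategy contexts and bounded memory. *LFCS 2009*.

[7] Z. Chen, F. Ju, T. Ågotnes. Representation theorems for actual and alpha powers over two-agent general concurrent game frames. arXiv:2603.04160, 2026.

[8] Z. Chen, F. Ju, T. Ågotnes. Representation theorems for actual and alpha powers over general concurrent game frames without assuming independence of agents. arXiv:2607.10567, 2026.

[9] E. M. Clarke, E. A. Emerson, A. P. Sistla. Automatic verification of finite-state concurrent systems using temporal logic specifications. *ACM TOPLAS* 8(2):244–263, 1986.

[10] W. Jamroga, J. Dix. Model checking $\mathrm{ATL_{ir}}$ is indeed $\Delta_2^P$-complete. *EUMAS 2006*.

[11] W. Jamroga, A. Murano. On module checking and strategies. *AAMAS 2014*.

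[12] W. Jamroga, W. Penczek, T. Sidoruk, P. Dembiński, A. Mazurkiewicz. Towards partial order reductions for strategic ability. *J. Artif. Intell. Res.* 68, 2020.

[13] M. W. Krentel. The complexity of optimization problems. *J. Comput. Syst. Sci.* 36(3):490–509, 1988.

[14] F. Laroussinie, N. Markey, G. Oreiby. Model-checking timed ATL for durational concurrent game structures. *FORMATS 2006*.

[15] F. Laroussinie, N. Markey, Ph. Schnoebelen. Model checking CTL⁺ and FCTL is hard. *FoSSaCS 2001*.

[16] F. Mogavero, A. Murano, G. Perelli, M. Y. Vardi. Reasoning about strategies: on the model-checking problem. *ACM Trans. Comput. Log.* 15(4), 2014. arXiv:1112.6275.
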